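# Pruning Alone Attains the Storage Capacity of the Sparse Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron on $k$ fixed features stores $2k$ random labels. How many it stores when the $k$ features are chosen from $n$ has been studied since 1990, mainly through replica calculations. We settle this question in the sparse limit $\ln n\le k=o(n)$. The capacity is $(1+o(1))\,k\log_2(n/k)$, and a single pass over the features attains it, so there is no statistical–computational gap at leading order. No weight has to be trained: one randomly initialized neuron can be pruned to fit every labeling of a dataset of this size. For Gaussian inputs we obtain the capacity at every margin. Above capacity, the smallest training error follows Shannon's rate–distortion curve and is again attained by pruning. The proofs use a potential under which the energy retained by magnitude thresholding equals twice the information stored.

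## 1. Introduction

A pruned model holds information in the values of its surviving weights and in the choice of which weights survive. The first contribution is classical: a perceptron with $k$ weights separates about $2k$ randomly labeled points (Cover, 1965). The second determines how well a sparse classifier can fit pure noise, and how much a mask can achieve without training.

Bouten et al. (1990) asked for the capacity of a perceptron whose connections are optimally selected, and gave a replica-symmetric prediction. Xu, Ohzeki and Kabashima (2025) returned to the question with a more refined replica calculation. They found their solution unstable throughout the regime above $2k$, and their selection heuristic fell short of the predicted curve. We know of no earlier proof of the capacity in the sparse regime, and of no efficient algorithm shown to attain it.

Our starting point is the analysis of magnitude pruning by Koyuncu (2026). Conditioned on the pruning threshold, the surviving squared coordinates of a Gaussian vector are truncated Gamma variables, so their sum concentrates at an explicit fraction $\tau_q$ of the total energy. There, $\tau_q$ measures alignment with one fixed vector. We threshold the correlation of each feature with a direction that is updated whenever a feature is kept. The kept scores follow the same truncated law, and for the right direction half of their total energy is the information stored about the labels. This gives three results.

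- **Trained neurons.** At every pruning rate $q$, a one-pass rule fits any load below $\tau_q/(2\ln2)$ labels per feature. This exceeds Cover's value for all $q\ge3/4$.
- **Untrained neurons.** In the sparse limit, a mask on frozen random weights stores one label per bit of mask entropy, for all labelings at once. Arbitrary real weights do no better at leading order.
- **Sparsity–accuracy tradeoff.** Above capacity, we determine the limiting minimum training error and attain it with a mask.

Sections 2, 3 and 4 state these results, and Section 5 discusses their scope. Complete proofs and related work are in the appendices.

## 2. Trained Neurons

### 2.1 Model

The data matrix $\mathbf X\in\mathbb R^{m\times n}$ has IID entries distributed as a fixed, known variable $\xi$ that is symmetric, sub-Gaussian and of unit variance. Gaussian and $\pm1$ inputs are examples. A nonzero vector $\mathbf w$ *fits* $\mathbf y\in\{\pm1\}^m$ *with margin* $\kappa\in\mathbb R$ if
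$$y_i(\mathbf X\mathbf w)_i>\kappa\|\mathbf w\|\qquad\text{for all }i.$$
It is *$k$-sparse* if it has at most $k$ nonzero entries. For $G\sim\mathcal N(0,1)$, let
$$I_\kappa\triangleq-\ln\mathbb P(G\ge\kappa),\qquad \tau_q\triangleq\mathbb E\big[G^2\mathbf 1\{G^2>\omega_q\}\big],\quad\text{where }\mathbb P(G^2\le\omega_q)=q.$$
Thus $I_0=\ln2$, and $\tau_q$ is the retained energy of Koyuncu (2026, Theorem 2.1).

A *one-pass rule* reads the signed columns $\mathbf a_j=(y_iX_{ij})_{i\le m}$ in order and fixes weight $j$ before reading column $j+1$. Our rules use $O(mn)$ arithmetic operations and evaluations of fixed functions of one or two real variables.

### 2.2 Retained Energy as Stored Information

The state of a rule consists of the local fields $\mathbf x=\sum_jw_j\mathbf a_j$ and a clock $s=1-\sum_jw_j^2$, with sums over the columns read so far. Call $f:\mathbb R\to(-\infty,0]$ a *penalty* if it is smooth and nondecreasing, with bounded derivatives of every positive order. Define
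$$u(s,x)\triangleq\ln\mathbb E\,e^{f(x+\sqrt sG)},\qquad U\triangleq\sum_{i}u(s,x_i),\qquad v_i\triangleq u_x(s,x_i),\qquad F\triangleq-u(1,0).$$
The potential $U$ starts at $-mF$ and is never positive. When $e^f$ approximates the indicator of $[\kappa,\infty)$, we have $F\approx I_\kappa$.

Keeping a column $\mathbf a$ with a small weight $w$ changes $U$ by approximately
$$w\langle\mathbf v,\mathbf a\rangle-\tfrac12w^2\|\mathbf v\|^2. \tag{1}$$
The maximum over $w$ is $Z^2/2$, where the score $Z=\langle\mathbf v,\mathbf a\rangle/\|\mathbf v\|$ is nearly standard normal. Magnitude pruning of the scores therefore gains about $n\tau_q/2$, while the labels require about $mI_\kappa$.

**Theorem 2.1.** *Fix $q\in(0,1)$, $\kappa\in\mathbb R$ and $0<\alpha<\tau_q/(2I_\kappa)$. Let $m=\lfloor\alpha n\rfloor$ and $k=\lfloor(1-q)n\rfloor$. There is a one-pass rule that, for any fixed $\mathbf y$, returns a $k$-sparse vector fitting $\mathbf y$ with margin $\kappa$, with probability tending to one.*

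For example, at $\kappa=0$ and $q=0.9$, the theorem allows $0.316$ labels per feature, against Cover's $0.2$. At $q=0.99$ the values are $0.060$ and $0.02$. As $q\to1$, we have $n\tau_q/2\sim k\ln(n/k)$, which is the entropy of the mask. This suggests that the weight values eventually need not be learned.

## 3. Untrained Neurons

Let $\mathbf W\sim\mathcal N(\mathbf 0,\mathbf I_n)$ be a random initialization, independent of $\mathbf X$. A *one-pass pruning rule* is a one-pass rule whose output is $\mathbf M\odot\mathbf W$ for a mask $\mathbf M\in\{0,1\}^n$. The *sparse limit* is any sequence with
$$n\to\infty,\qquad k\ge\ln n,\qquad L\triangleq\ln(n/k)\to\infty.$$

**Theorem 3.1.** *Fix $\kappa\in\mathbb R$ and $\varepsilon\in(0,1)$, and let $m_\kappa\triangleq kL/I_\kappa$. The following hold in the sparse limit.*

*(a) Let $m=\lfloor(1-\varepsilon)m_\kappa\rfloor$. There is a deterministic one-pass pruning rule such that, for large $n$, with probability at least $1-e^{-k}$ over $(\mathbf X,\mathbf W)$, for every $\mathbf y\in\{\pm1\}^m$ its output is $k$-sparse and fits $\mathbf y$ with margin $\kappa$.*

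*(b) Let $m=\lceil(1+\varepsilon)m_\kappa\rceil$. If $\kappa=0$, then for every matrix $\mathbf X$, only an $o(1)$ fraction of labelings can be fitted by $k$-sparse real vectors. If $\xi$ is Gaussian and $\kappa$ is arbitrary, a fixed labeling can be fitted with margin $\kappa$ by a $k$-sparse real vector with probability $o(1)$.*

At zero margin the capacity is therefore
$$m_0=k\log_2(n/k).$$
To leading order, it is the same for trained and frozen weights, for random and worst-case labels, and for exhaustive search and a single pass. Since $k/n$ may vanish arbitrarily slowly, the theorem also describes the iterated limit in which $n\to\infty$ first and $q\to1$ afterwards.

The rule first fixes a score threshold close to $\sqrt{2L}$. It then waits for a column that passes the threshold and whose frozen weight nearly maximizes (1). The requirement on the weight costs only a constant factor in waiting time, which is negligible beside $e^L$. Each kept weight then raises $U$ by nearly $L$. The rule can fail only by running out of columns, and this is unlikely enough for a union bound over all labelings.

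## 4. Sparsity–Accuracy Tradeoff

Let $\mathrm{err}(\mathbf w)$ be the fraction of examples with $y_i(\mathbf X\mathbf w)_i\le0$. The rate–distortion function of a fair bit, in nats, is
$$R(D)\triangleq\ln2+D\ln D+(1-D)\ln(1-D)\quad\text{for }D\le\tfrac12,\qquad R(D)\triangleq0\quad\text{for }D\ge\tfrac12.$$

**Theorem 4.1.** *Fix $D\in(0,\frac12)$ and $\varepsilon>0$. Consider the sparse limit with $kL/m\to R(D)$, and let $\mathbf y$ be uniform and independent of $(\mathbf X,\mathbf W)$. With probability tending to one, every $k$-sparse real vector has error at least $D-\varepsilon$, and a one-pass pruning rule returns a $k$-sparse vector with error at most $D+\varepsilon$.*

The mask is thus an asymptotically optimal lossy code for the labels, decoded by one forward pass. For instance, at twice the capacity the minimum error on pure noise is about $11\%$.

## 5. Conclusions

**Scope of the assumptions.** Independence of the columns supplies a fresh score at each step. Symmetry of $\xi$ simplifies a change of measure, and $k\ge\ln n$ keeps individual steps small when the last errors are corrected. The results are asymptotic and the constants are not optimized. We report no experiments.

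**Summary and open questions.** We determined the capacity and error curve of the sparse perceptron in the sparse limit, and attained both by pruning alone. At a fixed pruning rate, Theorem 2.1 is only a lower bound, and the exact capacity there remains open. So do the cases of correlated features and multilayer networks.

## Appendix A. Auxiliary Results

### A.1 Conventions

In all three theorems, $k\to\infty$ and eventually $m\le k^3$. Constants $c,C$ may depend on every fixed parameter unless stated otherwise. For fixed $\mathbf y$, the signed columns have IID entries distributed as $\xi$.

Let $B\triangleq k^{1/20}$. Call a column *tame* if its entries have magnitude at most $B/2$. By sub-Gaussianity, this has probability $1-o(k^{-2})$. Our rules discard all other columns.

The entries of a tame column are IID and symmetric, with a variance $\sigma^2\to1$. We divide them by $\sigma$ and compute fields in these units. From now on, a fresh column $\mathbf a$ therefore has IID symmetric entries with
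$$\mathbb Ea_i^2=1,\qquad|a_i|\le B,\qquad\mathbb Ea_i^6\le C.$$

For a penalty $f$, we have $0\le v_i\le\|f'\|_\infty$. Given $\eta\in(0,\frac14]$, call a state *flat* if $\|\mathbf v\|^2<\eta m$. Set $\tilde{\mathbf v}=\sqrt\eta\,\mathbf 1$ in flat states and $\tilde{\mathbf v}=\mathbf v$ otherwise. Then
$$0\le\tilde v_i\le C,\qquad\|\tilde{\mathbf v}\|^2\ge\max\{\eta m,\|\mathbf v\|^2\}. \tag{2}$$
We control very negative fields through $S\triangleq\sum_ie^{-x_i}$.

### A.2 The potential and a change of measure

**Lemma A.1.** *If $w^2\le s$, the move $(s,\mathbf x)\mapsto(s-w^2,\mathbf x+w\mathbf a)$ changes the potential by*
$$\Delta U=w\langle\mathbf v,\mathbf a\rangle-\tfrac12w^2\|\mathbf v\|^2+\mathcal R,\qquad|\mathcal R|\le w^2|N|+C|w|^3T.$$
*Here $N$ and $T$ depend only on the state and the magnitudes $|a_i|$, and $\mathbb EN^2\le Cm$, $\mathbb ET^2\le Cm^2$. Moreover, $U\le\sum_if(x_i)+Cms$.*

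*Proof.* Each ratio $\partial_x^je^u/e^u$ is a weighted average of a polynomial in $f',\dots,f^{(j)}$. Hence all $x$-derivatives of $u$ of positive order are bounded. Since $e^u$ solves the heat equation,
$$u_s=\tfrac12(u_{xx}+u_x^2).$$
So $u_s,u_{sx},u_{ss}$ are bounded, which gives the last claim. Taylor's theorem yields
$$u(s-w^2,x+wa)-u(s,x)=wau_x-\tfrac12w^2u_x^2+\tfrac12w^2(a^2-1)u_{xx}+O\big(|w|^3(1+|a|^3)\big).$$
Sum over the examples, with $N=\frac12\sum_i(a_i^2-1)u_{xx}(s,x_i)$ and $T=\sum_i(1+|a_i|^3)$. ∎

**Lemma A.2.** *Let $\|\boldsymbol\theta\|_\infty\le1/(2B)$, and let $\mathbb Q$ have density $\prod_i(1+\theta_ia_i)$ with respect to the law $\mathbb P$ of $\mathbf a$. There are $p_0,C>0$, depending only on the law of $\xi$, such that:*

1. *Under $\mathbb Q$ the entries are independent, $\mathbb E_{\mathbb Q}a_i=\theta_i$, and the magnitudes have the same law as under $\mathbb P$.*
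2. *For real $c_i$ and $|b_i|\le1/B$,*
$$\mathbb Q\Big(\sum_ic_i(b_ia_i^2-a_i)\le\sum_ic_i(b_i-\theta_i)\Big)\ge p_0.$$
3. *If $\mathbb Q(\mathcal E)\ge p_0/2$, then*
$$\mathbb P(\mathcal E)\ge\exp\Big(-\tfrac12(1+B^2\|\boldsymbol\theta\|_\infty^2)\|\boldsymbol\theta\|^2-C(1+\|\boldsymbol\theta\|)\Big).$$

*Proof.* Part 1 follows from symmetry.

For part 2, work under $\mathbb Q$ and let $Y_i=b_ia_i^2-a_i$, which has mean $b_i-\theta_i$. Conditioning on $|a_i|$ gives $\operatorname{Var}Y_i\ge\mathbb E[a_i^2(1-\theta_i^2a_i^2)]\ge3/4$. Also $|Y_i|\le2|a_i|$. By independence, $Y=\sum_ic_i(Y_i-\mathbb EY_i)$ satisfies $\mathbb EY^4\le C(\mathbb EY^2)^2$. Hölder's inequality and $\mathbb E|Y|=2\mathbb EY_-$ give
$$\frac{(\mathbb EY^2)^3}{\mathbb EY^4}\le(\mathbb E|Y|)^2\le4\,\mathbb EY^2\;\mathbb Q(Y\le0).$$
This proves part 2, the case $Y\equiv0$ being trivial.

For part 3, let $\mathcal L=\sum_i\ln(1+\theta_ia_i)$. For $|z|\le\frac12$, the even part of $(1+z)\ln(1+z)$ is at most $\frac12z^2(1+z^2)$, and $|\ln(1+z)|\le2|z|$. Therefore
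$$\mathbb E_{\mathbb Q}\mathcal L\le\tfrac12(1+B^2\|\boldsymbol\theta\|_\infty^2)\|\boldsymbol\theta\|^2,\qquad\operatorname{Var}_{\mathbb Q}\mathcal L\le4\|\boldsymbol\theta\|^2.$$
By Chebyshev's inequality, $\mathcal L$ exceeds its mean by more than $4\|\boldsymbol\theta\|/\sqrt{p_0}$ with $\mathbb Q$-probability at most $p_0/4$. Now use $\mathbb P(\mathcal E)=\mathbb E_{\mathbb Q}[e^{-\mathcal L}\mathbf 1_{\mathcal E}]$. ∎

### A.3 Correcting the last errors

For $\delta>0$, define the *deficits* $r_i\triangleq(\kappa+2\delta-x_i)_+$.

**Lemma A.3.** *Fix $\delta\in(0,1)$ and $0<\beta\le\delta/(4|\kappa|+1)$. There is $\rho>0$ such that the following holds for large $k$. Suppose the current state satisfies*
$$0\le s\le\beta,\qquad\|\mathbf r\|^2\le\rho m,\qquad\|\mathbf r\|_\infty\le B. \tag{3}$$
*Fresh columns are offered, each with a weight $w\in[k^{-1/2},2k^{-1/2}]$ independent of it. There is a test that every offer passes with conditional probability at least $\exp(-\beta m/k-C_0)$, such that after a prescribed number $J\le\beta k$ of acceptances the weight vector fits $\mathbf y$ with margin $\kappa$. The constant $C_0$ depends only on the law of $\xi$.*

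*Proof.* We will choose $\delta_1>0$ and $\rho$ at the end. Put $\beta_1=\min\{\beta,\delta_1^2/2000\}$ and $J=\lfloor\beta_1k\rfloor$. Freeze $\mathbf r$ at its initial value. After $t$ acceptances, define
$$g_i=x_i+r_i(1-t/J)-\kappa-\delta,\qquad H=\sum_ig_i^{-12}.$$
Initially $g_i\ge\delta$. Accept an offer if it would multiply $H$ by at most $1+1344/(k\delta_1^2)$.

**Step-1: The test guarantees the margin.** Since $e^{1344/2000}<2$, we always have $H\le2m\delta^{-12}$. As $m\le k^3$, this gives $|g_i|\ge\delta k^{-1/4}/2$. An acceptance multiplies $g_i$ by $1+z_i$, where
$$z_i=\frac{w(a_i-d_i)}{g_i},\qquad d_i=\frac{r_i}{wJ}.$$
Here $d_i=O(k^{-9/20})$ and $z_i=O(k^{-1/5})$, so every $g_i$ stays positive.

At $t=J$, all fields therefore exceed $\kappa+\delta$, or $\sigma(\kappa+\delta)$ in the original units. The final squared norm lies in $[1-\beta,1+4\beta]$, so $\kappa\|\mathbf w\|\le\kappa+\delta/2$. Since $\sigma\to1$, the margin condition holds.

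**Step-2: The test is passed often.** Let $b_i=14w/g_i=O(k^{-1/4})$ and $c_i=12wg_i^{-13}$. For small $|z|$, we have $(1+z)^{-12}\le1+12(7z^2-z)$. Using $(a_i-d_i)^2\le2a_i^2+2$, we obtain
$$\Delta H\le\sum_ic_i\,(b_ia_i^2-a_i+b_i+d_i).$$
Take $\theta_i=d_i+2b_i\mathbf 1\{g_i<\delta_1\}=O(k^{-1/4})$. By Lemma A.2(2), with $\mathbb Q$-probability at least $p_0$,
$$\Delta H\le\sum_{g_i\ge\delta_1}2b_ic_i\le\frac{1344}{k\delta_1^2}\,H.$$
Thus the test is passed with $\mathbb Q$-probability at least $p_0$. Since $J\ge\beta_1k/2$ and $\sum_{g_i<\delta_1}g_i^{-2}\le\delta_1^{10}H$,
$$\|\boldsymbol\theta\|^2\le\frac mk\Big(\frac{8\rho}{\beta_1^2}+C\,\frac{\delta_1^{10}}{\delta^{12}}\Big)$$
with an absolute constant $C$. Choose $\delta_1$, and then $\rho$, so that the bracket is at most $\beta$. Lemma A.2(3) bounds the acceptance probability below by $\exp(-\|\boldsymbol\theta\|^2-C_0)$. ∎

To reach (3), we use a steep penalty. Let $\psi$ be the convolution of $t\mapsto t_+$ with a smooth symmetric density on $[-\delta,\delta]$, and set
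$$f_\Lambda(x)=-\Lambda\,\psi(\kappa+2\delta-x).$$

**Lemma A.4.** *For every $\Lambda>0$, the penalty $f_\Lambda$ has $F\le I_{\kappa+3\delta}$. Given $C_1,\rho>0$, there is $\Lambda$ such that, for large $k$, the bounds $-\sum_if_\Lambda(x_i)\le C_1m$ and $S\le C_1m$ imply $\|\mathbf r\|^2\le\rho m$ and $\|\mathbf r\|_\infty\le B$.*

*Proof.* The first claim holds because $f_\Lambda=0$ on $[\kappa+3\delta,\infty)$. Jensen's inequality gives $\psi(t)\ge t_+$, so $\sum_ir_i\le C_1m/\Lambda$. Also $\sum_ie^{r_i}\le C_2m$, where $C_2=1+e^{\kappa+2\delta}C_1$. Hence $\|\mathbf r\|_\infty\le\ln(C_2m)\le B$, and
$$\|\mathbf r\|^2\le\Big(\sum_ir_i\sum_ir_i^3\Big)^{1/2}\le m\sqrt{6C_1C_2/\Lambda}.\qquad∎$$

### A.4 Counting

**Lemma A.5.** *Consider the sparse limit with $m=\Theta(kL)$. Uniformly over $\mathbf X$ and $K\le Ck$, the $K$-sparse vectors produce at most $e^{KL+o(m)}$ patterns $(\mathbf 1\{(\mathbf X\mathbf w)_i>0\})_{i\le m}$.*

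*Proof.* The case $K=0$ is trivial. Otherwise there are at most $(en/K)^K$ supports of size $K$. Homogeneous open halfspaces in $\mathbb R^K$ have VC dimension $K$, so the Sauer–Shelah lemma allows at most $(em/K)^K$ patterns per support. The logarithm of the product is
$$KL+K\ln(m/k)+2K\ln(ek/K)\le KL+O(k\ln L).\qquad∎$$

## Appendix B. Proof of Theorem 2.1

**Step-1: The rule.** Choose $\delta$ and $\eta<\tau_q/4$ small enough that
$$\alpha\Big(I_{\kappa+3\delta}+\frac{4\eta}{\tau_q}\Big)<(1-\eta)\Big(\frac{\tau_q}2-\eta\Big). \tag{4}$$
Let $h(z)$ be $z\mathbf 1\{z^2>\omega_q\}$ clipped to $[-A,A]$, with $A$ large enough that $\mathbb Eh(G)^2\ge\tau_q-\eta$. We use the penalty $f_\Lambda$, with $\Lambda$ fixed in Step-4. Condition on all columns being tame, which has probability $1-o(1)$.

For each of the first $\lfloor(1-\eta)n\rfloor$ columns, set
$$Z=\frac{\langle\tilde{\mathbf v},\mathbf a\rangle}{\|\tilde{\mathbf v}\|},\qquad w=\frac{h(Z)}{\|\tilde{\mathbf v}\|}.$$
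By (2), $w^2\le A^2/(\eta m)$. Halt this stage once $s<A^2/(\eta m)$.

The coefficients of $Z$ are $O(m^{-1/2})$. By the Berry–Esseen theorem, its conditional distribution function is within $O(m^{-1/2})$ of that of $G$, uniformly over states. Each column is thus kept with conditional probability $1-q+o(1)$. By Azuma's inequality, this stage keeps at most $(1-\eta/2)k$ columns with high probability.

**Step-2: The stage halts.** One-step expectations below are conditional on the past. The function $h$ is nondecreasing and $\tilde v_i\ge0$. Conditioning on the other entries therefore shows that
$$\mathbb E[wa_i]\ge0. \tag{5}$$
Since $h^2$ has bounded variation, $\mathbb Eh(Z)^2=\mathbb Eh(G)^2+o(1)$. The remainder in Lemma A.1 has $L^2$ norm $O(m^{-1/2})$.

In a nonflat state, $zh(z)\ge h(z)^2$ gives
$$\mathbb E\,\Delta U=\mathbb E\big[Zh(Z)-\tfrac12h(Z)^2\big]+o(1)\ge\tau_q/2-\eta.$$
In a flat state, (2) and (5) give $\mathbb E\,\Delta U\ge-1$, while $\mathbb Ew^2\ge\tau_q/(2\eta m)$. In both cases,
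$$\mathbb E\Big[\Delta U+\frac{4\eta m}{\tau_q}w^2\Big]\ge\frac{\tau_q}2-\eta.$$
These increments have bounded second moments, and $\sum w^2\le1$. By Kolmogorov's maximal inequality for martingales, with high probability, at every step $j$ of the stage,
$$0\ge U\ge-mF-\frac{4\eta m}{\tau_q}+j\Big(\frac{\tau_q}2-\eta\Big)-o(n).$$
By (4), this is impossible for $j=\lfloor(1-\eta)n\rfloor$, so the stage halts earlier. At that time $s=O(1/m)$, and Lemma A.1 gives
$$-\sum_if_\Lambda(x_i)\le(I_{\kappa+3\delta}+2)\,m. \tag{6}$$

**Step-3: Control of $S$.** For $|z|\le1$, we have $|e^{-z}-1+z|\le z^2$. Together with (5), this gives
$$\mathbb Ee^{-twa_i}\le1+\frac{t^2A^2}{\eta m},\qquad t\in\{1,2\}.$$
The case $t=2$ shows that $\sum_ie^{-2x_i}$ has unconditional expectation $O(m)$ at every step. The same expansion and the Cauchy–Schwarz inequality bound the conditional second moment of $\Delta S$ by $(C/m)\sum_ie^{-2x_i}$.

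Hence $S_{j+1}\le\gamma S_j+\zeta_j$, where $\gamma=1+A^2/(\eta m)$ and the $\zeta_j$ are martingale differences with bounded second moments. Iterating and applying the maximal inequality gives $\gamma^{-j}S_j\le m+o(m)$ for all $j$, with high probability. Thus
$$S\le2e^{2A^2/(\eta\alpha)}\,m. \tag{7}$$

**Step-4: Correction.** Let $p_1=\exp(-2\alpha/(1-q)-C_0)$ and $\beta=\min\{\eta p_1/4,\ \delta/(4|\kappa|+1)\}$. Take $\rho$ from Lemma A.3. The constants in (6) and (7) do not depend on $\Lambda$, so Lemma A.4 supplies a $\Lambda$ for which (3) holds.

At least $\eta n$ columns are unread. Offer them with weight $k^{-1/2}$ to the test of Lemma A.3. Each passes with conditional probability at least $p_1$, so the required $J\le\beta k$ acceptances occur with high probability. The output has at most $(1-\eta/2+\beta)k\le k$ nonzero entries. ∎

## Appendix C. Proofs of Results on Untrained Neurons

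### C.1 The selection stage

Margins and errors are invariant under positive scaling, so we take the frozen weights to be $W_j/\sqrt k$. Fix a penalty $f$ and $\eta\in(0,\frac14]$, and put
$$\ell=(1-2\eta)L,\qquad w_*=\frac{\sqrt{2\ell}}{\|\tilde{\mathbf v}\|}.$$
The stage halts when $s<w_*^2$. Otherwise it keeps the next column if the column is tame, its frozen weight $w$ lies in $[(1-\eta)w_*,w_*]$, and keeping it would satisfy both of the following tests.

- **(T1)** $\Delta U\ge(1-\eta)\ell$ in a nonflat state, or $\Delta U\ge-2\ell$ in a flat state.
- **(T2)** $\Delta S\le w^2S$.

**Proposition C.1.** *Consider the sparse limit with $m=\Theta(kL)$, and fix $\mathbf y$. For large $n$, each column read is kept with conditional probability at least $e^{-(1-\eta)L}$. The number $K$ of kept columns always satisfies $(1-3\eta)KL\le m(F+3\eta)$. If the stage halts, then $0\le s=O(1/k)$, $S\le em$, and*
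$$(1-3\eta)KL-\sum_if(x_i)\le m(F+4\eta). \tag{8}$$

*Proof.* **Step-1: Acceptance probability.** By (2), $\sqrt k\,w_*$ lies between two positive constants. The column is therefore tame, with its weight in the required window, with probability at least $c>0$. Condition on this event and on $w$.

Apply Lemma A.2 with $\boldsymbol\theta=w_*\tilde{\mathbf v}$. Then $\|\boldsymbol\theta\|^2=2\ell$ and $0\le\theta_i=O(k^{-1/2})$. In a nonflat state, the $\mathbb Q$-mean of (1) is
$$\|\mathbf v\|^2\big(ww_*-\tfrac12w^2\big)=\tfrac12\|\mathbf v\|^2\big(w_*^2-(w_*-w)^2\big)\ge(1-\eta^2)\ell.$$
In a flat state it is at least $-\ell$, because $\langle\mathbf v,\boldsymbol\theta\rangle\ge0$. In both cases the variance of (1) is at most $2\ell$.

By Lemmas A.1 and A.2(1), $\mathbb E_{\mathbb Q}|\mathcal R|\le C(\sqrt m/k+mk^{-3/2})=o(L)$. Chebyshev's and Markov's inequalities now show that (T1) holds with $\mathbb Q$-probability $1-o(1)$.

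Since $wB\le1$, we also have
$$\Delta S\le\sum_iwe^{-x_i}(wa_i^2-a_i).$$
By Lemma A.2(2) and $\theta_i\ge0$, test (T2) holds with $\mathbb Q$-probability at least $p_0$. Both tests thus hold with $\mathbb Q$-probability at least $p_0/2$. By Lemma A.2(3), the column is kept with probability at least
$$c\exp\big(-(1+o(1))\ell-C\sqrt\ell\big)\ge e^{-(1-\eta)L}.$$

**Step-2: Deterministic consequences.** An acceptance in a flat state lowers the clock by at least $2(1-\eta)^2\ell/(\eta m)\ge\ell/(\eta m)$. So there are at most $\eta m/\ell$ such acceptances. Summing (T1) gives
$$0\ge U\ge-mF+(1-\eta)\ell K-3\eta m.$$
Since $(1-\eta)\ell\ge(1-3\eta)L$, the bound on $K$ follows. At halting, $0\le s<w_*^2=O(1/k)$, and the last claim of Lemma A.1 yields (8). Finally, (T2) and $\sum w^2\le1$ give $S\le em$. ∎

### C.2 Proof of Theorem 3.1

**Step-1: The rule.** Choose $\delta$ and $\eta$ so that
$$(1-\varepsilon)\,\frac{I_{\kappa+3\delta}+3\eta}{(1-3\eta)I_\kappa}\le1-\frac\varepsilon2.$$
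Let $\beta=\min\{\varepsilon/2,\ I_\kappa/2,\ \delta/(4|\kappa|+1)\}$. Take $\rho$ from Lemma A.3, and then $\Lambda$ from Lemma A.4 with $C_1=I_{\kappa+3\delta}+3$.

Run the selection stage with penalty $f_\Lambda$. It keeps at most $(1-\varepsilon/2)k$ columns. If it halts, Proposition C.1 and Lemma A.4 give (3). We then offer each later tame column with $W_j\in[1,2]$ to the test of Lemma A.3. This keeps at most $\varepsilon k/2$ further columns.

The output is therefore always $k$-sparse. It fits $\mathbf y$ with margin $\kappa$ unless the columns run out first.

**Step-2: All labelings.** Fix $\mathbf y$ and let $p=e^{-(1-\eta)L}$. In the correction stage $\beta m/k\le L/2$, so each column is kept with conditional probability at least $ce^{-L/2}\ge p$. The same lower bound holds in the selection stage.

Running out of columns means at most $k$ acceptances in $n$ such trials. Since $np=ke^{\eta L}\ge2k$, stochastic domination and the Chernoff bound give
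$$\mathbb P(\text{failure for }\mathbf y)\le\mathbb P\big(\mathrm{Bin}(n,p)\le k\big)\le\exp(-ke^{\eta L}/8).$$
There are $2^m=e^{O(kL)}$ labelings. A union bound proves (a).

**Step-3: Converse at zero margin.** By Lemma A.5, at most $e^{kL+o(m)}$ labelings can be fitted, while $2^m\ge e^{(1+\varepsilon)kL}$.

**Step-4: Converse for Gaussian inputs.** By symmetry, assume $\mathbf y=\mathbf 1$. An $m\times k$ standard Gaussian matrix has norm above $\sqrt m+\sqrt k+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{kL}$ and a union bound over the at most $e^{k(L+1)}$ supports. With high probability, every $k$-column submatrix of $\mathbf X$ then has norm at most $C_3\sqrt m$.

Choose $\zeta>0$ with $(1+\varepsilon)(I_\kappa-2\zeta)>I_\kappa$. By dominated convergence, there is $\lambda>0$ with
$$\mathbb Ee^{-\lambda(\kappa-G)_+^2}\le e^{-(I_\kappa-\zeta)}.$$
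Choose $\nu\in(0,1)$ with $\lambda C_3^2\nu^2\le\zeta$. On the unit sphere of each support, take a $\nu$-net of size at most $(3/\nu)^k$.

If a $k$-sparse unit vector has margin $\kappa$, a nearest net point $\mathbf w'$ on its support satisfies
$$\sum_i\big(\kappa-(\mathbf X\mathbf w')_i\big)_+^2\le C_3^2\nu^2m.$$
For fixed $\mathbf w'$, the exponential Markov inequality bounds the probability of this event by $e^{-(I_\kappa-2\zeta)m}$. There are $e^{kL+O(k)}$ net points, so the union bound tends to zero. ∎

### C.3 Proof of Theorem 4.1

**Step-1: Lower bound.** A uniform labeling lies within Hamming distance $j$ of a given pattern with probability at most $e^{-mR(j/m)}$. Apply Lemma A.5 and take a union bound over $K$ and $j$. For any fixed $C$, with high probability,
$$R(\mathrm{err}(\mathbf w))\le KL/m+o(1)\quad\text{for all }K\le Ck\text{ and all }K\text{-sparse }\mathbf w. \tag{9}$$
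Taking $K=k$ gives $\mathrm{err}(\mathbf w)\ge D-o(1)$.

**Step-2: The rule.** Fix $D'$ with $D<D'<\min\{D+\varepsilon,\frac12\}$, and let $\lambda=\ln\frac{1-D'}{D'}$. The continuous function $\phi(t)=R(t)+\lambda t$ has its unique minimum on $[0,1]$ at $D'$, and
$$\phi(D')=-\ln\frac{1+e^{-\lambda}}2.$$
Take a penalty equal to $-\lambda$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. Given $\eta$, choose $\delta$ small enough that $F\le\phi(D')+\eta$.

Run only the selection stage. It keeps $K=O(k)$ columns and $np/k\to\infty$, so it halts with high probability, as in Step-2 of Section C.2. Let $\hat D$ be the error of its output. Since $-\sum_if(x_i)\ge\lambda m\hat D$, inequality (8) gives
$$KL/m+\lambda\hat D\le\phi(D')+C\eta, \tag{10}$$
with an absolute constant $C$.

**Step-3: Error and sparsity.** Combining (9) and (10) yields $\phi(\hat D)\le\phi(D')+C\eta+o(1)$. Taking $\eta$ small therefore forces $\hat D$ as close to $D'$ as we wish. In particular, $\hat D\le D+\varepsilon$. Returning to (10),
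$$KL/m\le R(D')+\lambda(D'-\hat D)+C\eta.$$
For small $\eta$, the right side is below $R(D)$ by a fixed amount. Since $kL/m\to R(D)$, we conclude that $K\le k$. ∎

## Appendix D. Related Work

**Capacity under feature selection.** In our notation, the replica-symmetric prediction of Bouten et al. (1990) at zero margin is $2\tau_qn$. Theorem 3.1 shows that it is too large by exactly the factor $4\ln2$ as $q\to1$. Instability of replica symmetry in such models is analyzed by Lage-Castellanos et al. (2012) and Xu et al. (2025). Sparse halfspaces shatter on the order of $k\log(n/k)$ specially designed points (Littlestone, 1988). Our converses use standard counting and net arguments. The new part is the matching, efficient construction on random data.

**Pruning without training.** Zhou et al. (2019) and Ramanujan et al. (2019) found accurate masks for random networks empirically. Malach et al. (2020) proved that masks can approximate a given target network. Kumar et al. (2024) showed that the information in a mask acts as additional parameters. For a single neuron, Theorem 3.1 shows that asymptotically all of the mask's entropy can be used, and that the mask can be computed from the data.

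**Sparse regression codes.** Selecting highly correlated Gaussian columns, with unequal coefficients, attains Shannon limits in channel coding (Joseph and Barron, 2014) and squared-error compression (Venkataramanan et al., 2014). These are the closest precedents for our selection stage. They work with Euclidean residuals, which do not measure the information cost of sign constraints. Hosaka et al. (2002) predicted by the replica method that dense perceptron codes can attain the rate–distortion bound.

**Control and discrepancy methods.** The function $u_x$ is the minimum-entropy drift of Föllmer (1985). Stochastic control also describes incremental algorithms for dense perceptrons (Montanari and Zhou, 2024, who also discuss concurrent work of Huang, Sellke and Sun). Correcting residual errors with fresh columns goes back to Kim and Roche (1998). The inverse-power barrier in Lemma A.3 is adapted from Bansal and Spencer (2020).

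**Computational gaps.** For the dense binary perceptron, the best polynomial-time load we know of is about $0.762$ (Zhang and Sun, 2026), below the capacity of about $0.833$. At large negative margins, stable algorithms provably miss its capacity by a diverging factor (Li et al., 2024). Theorem 3.1 shows that, for Gaussian inputs in the sparse limit, no such gap occurs at any fixed margin.
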